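# Norms for Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $k$ distributions on a domain of size $n$ and samples from one of them, one can try to identify the source by finding the nearest neighbor of the empirical distribution. With sublinearly many samples, this is known to fail for $\ell_1$, $\ell_2$ and $\ell_\infty$. We ask whether any norm, fixed before the distributions are known, does better. For small constant error and $n\le k\le\mathrm{poly}(n)$, we show that the best norm needs $n^{2/3+o(1)}$ samples and the best symmetric norm needs $\tilde\Theta(n^{3/4})$. Both norms are explicit. The $n^{2/3}$ lower bound holds for every convex function of the difference of two distributions.

## 1 Introduction

In proper density estimation we know distributions $v_1,\dots,v_k$ over $[n]$ and receive $s$ samples from one of them, $p$. We must report a $v_i$ with $\|p-v_i\|_1\le\varepsilon$. A basic method is to form the empirical distribution $\hat p$ and return

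$$\arg\min_i\ N(\hat p-v_i)$$

for some norm $N$. This covers minimum distance estimation in total variation, Wasserstein and kernel distances. It is also the direct reduction from density estimation to nearest neighbor search. Two cases are well understood.

- If the distance may depend on the $v_i$, the seminorm of Yatracos (1985) needs only $O(\log k/\varepsilon^2)$ samples.
- With $O(n/\varepsilon^2)$ samples, $\hat p$ is close to $p$, so the $\ell_1$ norm works for every dataset.

Aamand et al. (2023) wanted to use nearest neighbor search with $o(n)$ samples. They observed that $\ell_1$ fails even with $n/2$ samples, and that $\ell_2$ and $\ell_\infty$ fail with $o(n)$. Their data structure therefore runs an $\ell_\infty$ search and then an $\ell_2$ search on a data-dependent set of coordinates. It uses $O(n/(\log k)^{1/4})$ samples for constant $\varepsilon$, and extends to $n/\mathrm{polylog}(n)$ samples (Aamand et al., 2024).

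These counterexamples concern three particular norms. *Does some other fixed norm work with sublinearly many samples, and how few does the best one need?* We know of no earlier sublinear upper bound, and of no lower bound specific to norms that covers all of them.

**Our results.** Fix a small constant $\varepsilon$, and let $n\le k\le\mathrm{poly}(n)$.

- The best norm needs $n^{2/3+o(1)}$ samples (Theorems 3.1 and 4.1). The lower bound assumes only convexity.
- The best symmetric norm needs between $\Omega((n/\log n)^{3/4})$ and $O(n^{3/4}\log^{1/4}k)$ samples (Theorems 3.1, 4.1 and 4.3). This class contains the $\ell_p$, Orlicz and top-$j$ norms. Just below the threshold, one pair of distributions defeats all symmetric norms at once.

Our best norm is invariant under permutations of the domain. Its polynomial advantage comes from treating positive and negative coordinates differently.

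For classification from training samples, Kelly et al. (2013) showed that an $\ell_2$ statistic succeeds with sublinearly many samples when all probabilities have the same order. We make no such assumption. Aiyer et al. (2026) study when models can be ranked by a prescribed metric, whereas we design the metric. Recent hypothesis selection algorithms (Kale et al., 2026; Aamand et al., 2026) optimize running time and approximation factor without being confined to a fixed distance.

**Open questions.** Our norms separate right from wrong answers by a factor $1+\Omega(s/n)$, the same order as in Aamand et al. (2023), and we do not claim a faster data structure. *Can the $n^{o(1)}$ factor be removed? What is the optimal dependence on $\varepsilon$, and on superpolynomial $k$?*

### 1.1 Preliminaries

We take exactly $s$ independent samples from $p$. Their count vector is $X$, and $\hat p=X/s$.

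**Definition 1.1.** A function $N:\mathbb R^n\to\mathbb R$ is an *$(s,k,\varepsilon,\delta)$-selector* if, for all $v_1,\dots,v_k$ and all $p$ among them, with probability at least $1-\delta$ every minimizer $v_i$ of $N(\hat p-v_i)$ satisfies $\|p-v_i\|_1\le\varepsilon$.

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Let $\Phi_t(x)=\sum_i(|x(i)|-t)_+$. We use Ky Fan's dominance theorem in the following form.

**Theorem 1.2** (see Marshall et al., 2011). *If $\Phi_t(x)\le\Phi_t(y)$ for all $t\ge0$, then $N(x)\le N(y)$ for every symmetric norm $N$.*

We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ for $a=\Theta(b)$. Constants in Section 3 and Appendices A–C may depend on $\varepsilon$ and on the order $J$ introduced below. Constants in the lower bounds are absolute.

## 2 Motivating our norm

This section is heuristic. Since $\ell_1$ fails on light elements and $\ell_2$ on heavy ones, it is natural to try the loss of Huber (1964). Apply to each coordinate of $X-sv$ a function equal to $x^2$ for $|x|\le1/h$ and linear beyond that. Compare $p$ with a wrong hypothesis $q$.

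- *Light elements give the signal.* If $p$ and $q$ differ by about $1/n$ on each of $n$ elements, $q$ pays about $s^2/n$ more than $p$.
- *Heavy elements give noise.* An element of constant probability fluctuates by $\sqrt s$. If $q$ happens to match the fluctuation, it gains $\sqrt s/h$.
- *Medium elements give bias.* Poisson counts are skewed, so the expected loss is not minimized at the mean. By shifting an element of expected count $h^{-2}$, $q$ gains a constant. There can be $sh^2$ such elements.

The signal can beat both other terms only if $s\gg n^{3/4}$. Without the bias, $h$ could be nearly constant and $s\gg n^{2/3}$ would suffice. The same balance between $s^2/n$ and $\sqrt s$ appears in closeness testing (Chan et al., 2014).

Robust Poisson regression removes the bias by subtracting a term that depends on the hypothesis (Cantoni and Ronchetti, 2001). A norm sees only the difference $\hat p-v$, so it cannot do this. We instead add an asymmetric correction to the loss, which cancels the bias for all means simultaneously.

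This creates a second difficulty. The correction depends on how large one sample is relative to the width of the loss. A norm rescales its input to the unit ball, and the rescaling factor depends on the unknown $p$.

## 3 Main construction and proof intuition

We use a family of losses $F_a$, where $F_a$ is nearly unbiased when one sample has size $a$. The unit ball is the intersection of their sublevel sets:

$$N(x)=\inf\Big\{t>0:\ \sum_iF_a\big(x(i)/t\big)\le\Lambda\ \text{ for all }|a|\le H\Big\},\qquad F_a=\sum_{j=0}^Ja^jf_j. \tag{1}$$

The odd-order terms cancel the bias. The even-order terms ensure that, on a rescaled vector of sampling errors, the constraint with the correct $a$ is essentially the binding one. In this way the norm recovers the size of one sample from the skewness of its input.

**Theorem 3.1.** *For all $\varepsilon\in(0,1)$ and $\alpha\in(0,1/3)$ there is a constant $C$ with the following property. Suppose*

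$$Cn^{1-\alpha}\log^\alpha(2k/\delta)\le s\le n.$$

*Then there is a norm $N$ of the form (1), depending only on $n,s,\varepsilon,\alpha$, such that for all $p,v_1,\dots,v_k$, with probability at least $1-\delta$,*

$$N(\hat p-v_i)>\Big(1+\frac{s}{Cn}\Big)N(\hat p-p)\quad\text{for every }v_i\text{ with }\|p-v_i\|_1\ge\varepsilon.$$

*In particular, $N$ is an $(s,k,\varepsilon,\delta)$-selector. For $\alpha=1/4$, the norm can be taken symmetric.*

We take either $J=0$ and $\gamma=1/2$, or $J\ge2$ and $\gamma=1/(J+1)$. The resulting exponent is $\alpha=1/(3+2\gamma)$. Throughout, $H$ is below a sufficiently small constant, $|a|\le H$, and $0<h\le H$. The lemmas below are proved in Appendices A and B, and the theorem in Appendix C.

### 3.1 Auxiliary lemmas for a single element

Let $R=\sqrt{240/\varepsilon}$. Our smooth version of the Huber loss is given by

$$f_0(0)=f_0'(0)=0,\qquad f_0''(x)=w(x):=\log\frac{x^2+R^2}{x^2+1}.$$

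Write $D=d/dx$ and $\theta=xD$. For $m\ge1$, let $\mathcal C_m$ consist of the functions $P(\theta)D^mf_0$ with $P$ a real polynomial. These functions have parity $(-1)^m$. Since $DP(\theta)=P(\theta+1)D$, the operator $D$ maps $\mathcal C_m$ onto $\mathcal C_{m+1}$.

Let $Y_{h,u}=h(\mathrm{Pois}(\lambda)-\lambda)$ with $\lambda=u/h^2$, so that $Y_{h,u}$ has variance $u$. Let $\xi$ be a standard normal variable. The first lemma is an Edgeworth expansion, written with operators that do not depend on $u$.

**Lemma 3.2.** *There are real polynomials $Q_0=1$, $Q_1(\theta)=\theta/6$, $Q_2,\dots$, with $Q_l(0)=0$ for $l\ge1$, such that the operators $T_l=Q_l(\theta)D^l$ satisfy*

$$\mathbb E\,G(Y_{h,u})=\sum_{l=0}^rh^l\,\mathbb E\,(T_lG)(\sqrt u\,\xi)+O_{G,r}\big(h^{r+1}\min(u,1)\big)$$

*for all $G\in\mathcal C_m$, $m\ge1$, $r\ge0$ and $u\ge0$.*

For $j\ge1$ we can now define $f_j\in\mathcal C_j$ recursively by

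$$\sum_{l=0}^jT_lf'_{j-l}=0\quad(j\text{ odd}),\qquad\qquad\sum_{l=0}^{j-1}(j-l)\,T_lf_{j-l}=0\quad(j\text{ even}). \tag{2}$$

For example, $f_1'=-\theta w/6$ and $f_2=\theta^2w/72$.

**Lemma 3.3.**

1. *Each $f_j'$ is bounded and $|f_j(x)|\lesssim x^2$. Moreover, $F_a''(x)\asymp1/(1+x^2)$ and $F_a(x)\asymp xF_a'(x)\asymp\min(x^2,|x|)$.*
2. *For $\Lambda>0$, formula (1) defines a norm. It is symmetric if $J=0$.*
3. *There are constants $c_1,C_1>0$ such that $\mathbb EF_a(Y_{h,u})\le C_1u$ for all $u$, and $\mathbb EF_a(Y_{h,u})\ge c_1u$ for $u\le1$.*
4. *$|\mathbb EF_h'(Y_{h,u})|\lesssim h^{J+1}\min(u,1)$.*

### 3.2 Auxiliary lemmas for the whole domain

Fix $p$ and $h$, and put

$$u_i=h^2sp(i),\qquad Y_i=Y_{h,u_i},\qquad M_h(a)=\sum_i\mathbb EF_a(Y_i).$$

The next lemma says that the constraint $a=h$ is nearly the binding one. The lemma after it says that this constraint penalizes every far hypothesis.

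**Lemma 3.4.** *If $p(\{i:u_i\le1\})\ge\varepsilon/4$, then $M_h(a)\le M_h(h)+O(H^{2+1/\gamma}s)$ for all $|a|\le H$.*

**Lemma 3.5.** *Let $s\le n$, $\|p-v\|_1\ge\varepsilon$ and $d_i=hs(p(i)-v(i))$. Then*

$$\sum_i\mathbb EF_h(Y_i+d_i)\ge M_h(h)+\Omega(h^2s^2/n)-O(H^{2+1/\gamma}s).$$

**Putting it all together.** Choose $h$ so that $M_h(h)=\Lambda$. Lemma 3.4 places $h(X-sp)$ essentially inside the unit ball, and Lemma 3.5 places $h(X-sv)$ outside it. The signal $H^2s^2/n$ must exceed the remaining bias $H^{2+1/\gamma}s$ and the sampling noise $H\sqrt{s\log(2k/\delta)}$. These two conditions determine $H$ and $s$. A separate, easier argument handles distributions with little light mass.

## 4 Lower bounds

### 4.1 Arbitrary norms

**Theorem 4.1.** *There is $\varepsilon_0>0$ such that, for all large $n$ and all $s\le n^{2/3}$, no convex function $N:\mathbb R^n\to\mathbb R$ is an $(s,n,\varepsilon_0,1/3)$-selector.*

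We want to plant a heavy element whose fluctuation hides the signal. A general convex function may be sensitive to different coordinates on different samples, but the heavy element must be chosen before sampling. We show that occasional sensitivity to a coordinate implies that a spike of size about $\sqrt s$ there is costly on almost every sample.

Use a special element $0$ and $m=\lfloor(n-1)/2\rfloor$ disjoint pairs $\{z,\bar z\}$. A *transversal* $A$ contains one element of each pair. For a small constant $\beta\le1/3$, put

$$\pi_A=(1-\beta)e_0+(\beta/m)\mathbf 1_A.$$

Draw $x\sim\pi_A^s$, with count vector $X(x)$. Obtain $\tilde A$ from $A$ by making a fresh uniform choice in every pair that $x$ hits. Set

$$Z=X(x)-s\pi_A,\qquad W=X(x)-s\pi_{\tilde A}.$$

**Lemma 4.2.** *There is a constant $C_0$, independent of $\beta$, such that the following holds when $C_0/\beta\le s\le n^{2/3}$. Fix $A$, a convex $F$, and a number $t$ with $\Pr[F(W)\ge t]\ge10^{-4}$. Then there are $y\ne0$ and $\chi\in\{\pm1\}$ such that*

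$$\Pr\big[F(Z+\chi\zeta(e_y-e_0))\ge t\ \text{ for all }\zeta\ge C_0\sqrt{\beta s}\,\big]\ge0.99.$$

The proof uses the sequential coupling of Marton (1996). Appendix D proves the lemma and the theorem.

### 4.2 Symmetric norms

**Theorem 4.3.** *There is $c>0$ such that the following holds for large $n$ and $n^{2/3}\le s\le c(n/\log n)^{3/4}$. There are $p,q$ with $\|p-q\|_1\ge1/25$ such that, with probability at least $0.4$, every symmetric norm satisfies $N(\hat p-q)\le N(\hat p-p)$.*

By Theorem 1.2, it suffices for $q$ to win at every threshold $t$. Measured in counts, the light elements cost $q$ about $s^2/n$ at thresholds $t=O(1)$. Shifting a medium element gains at small thresholds and loses at larger ones. We mix elements of many sizes so that these gains and losses telescope. What remains is a small loss at every threshold, which one heavy fluctuation covers.

**Lemma 4.4.** *There is $\omega_0\in(0,1)$ such that the following holds for $0<\omega\le\omega_0/2$. Draw $r$ uniformly from $[\omega,\omega_0]$, and then draw $\lambda$ exponentially with rate $r$. Let $Y=\mathrm{Pois}(\lambda)-\lambda$ and $d=\min(\omega/r,\lambda)$. For all $t\ge0$,*

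$$\mathbb E\big[(|Y+d|-t)_+-(|Y|-t)_+\big]\le-\Omega(\omega e^{-t})+O(\omega^{3/2}),\qquad\Pr[|Y|>t]\lesssim e^{-t\sqrt\omega}.$$

Appendix E proves the lemma and the theorem.

## 5 Conclusion

One nearest neighbor query in a fixed norm solves proper density estimation with polynomially sublinear samples. The optimal exponent is $2/3$ for general norms, where the obstacle is the fluctuation of a heavy element. It is $3/4$ for symmetric norms, which also cannot correct for the skewness of counts.

## A Omitted Proofs of Section 3.1

**Proof of Lemma 3.2.** We have

$$w(x)=\int_1^R\frac{2b\,db}{x^2+b^2}=\int_{\mathbb R}e^{\mathrm ixy}\rho(y)\,dy,\qquad\rho(y)=\int_1^Re^{-b|y|}db=\frac{e^{-|y|}-e^{-R|y|}}{|y|}.$$

On the Fourier side, $D$ multiplies by $\mathrm iy$ and $\theta$ maps $\rho$ to $-(y\rho)'$. So for $G\in\mathcal C_m$ we have $G''(x)=\int e^{\mathrm ixy}\rho_G(y)\,dy$, where $\rho_G$ is a linear combination of the functions $y^m\int_1^R(b|y|)^le^{-b|y|}db$. In particular, $|\rho_G(y)|\lesssim|y|e^{-|y|/2}$. Integrating twice shows that, for any centered $Y$ of finite variance,

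$$\mathbb EG(Y)=G(0)+\int\big(1-\mathbb Ee^{\mathrm iyY}\big)\,y^{-2}\rho_G(y)\,dy. \tag{3}$$

Put $z=hy$ and $\tau=uy^2/2$. Then $\mathbb Ee^{\mathrm iyY_{h,u}}=e^{-\tau\kappa(z)}$, where

$$\kappa(z)=2(1+\mathrm iz-e^{\mathrm iz})/z^2=1+\mathrm iz/3+\cdots.$$

Expanding in $z$ gives real polynomials $P_0=1$, $P_1=-\tau/3,\dots$, with $P_l(0)=0$ for $l\ge1$, such that

$$e^{-\tau\kappa(z)}=\sum_{l=0}^r(\mathrm iz)^lP_l(\tau)e^{-\tau}+O\big(|z|^{r+1}\min(\tau,1)\big). \tag{4}$$

The remainder bound holds for all real $z$. For $|z|\le1$ we have $\mathrm{Re}\,\kappa\ge1/2$, so the derivative of order $r+1$ is $O(\tau(1+\tau)^re^{-\tau/2})$. For $|z|>1$, the function $\kappa$ is bounded with nonnegative real part. Hence $e^{-\tau\kappa}-e^{-\tau}$ is $O(\min(\tau,1))$, as is each $P_l(\tau)e^{-\tau}$ with $l\ge1$.

For $l\ge1$, the function $(2\tau\partial_\tau)^le^{-\tau}$ is $e^{-\tau}$ times a polynomial of degree exactly $l$ that vanishes at $0$. We can therefore define $Q_l$ by $Q_l(2\tau\partial_\tau)e^{-\tau}=P_l(\tau)e^{-\tau}$. This gives $Q_l(0)=0$ and $Q_1(\theta)=\theta/6$.

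Insert (4) into (3). The remainder contributes $O(h^{r+1}\min(u,1))$. By (3) applied to $D^lG$ and $\sqrt u\,\xi$, term $l$ contributes

$$h^lQ_l(2u\partial_u)\,\mathbb E(D^lG)(\sqrt u\,\xi).$$

This equals $h^l\,\mathbb E(T_lG)(\sqrt u\,\xi)$, because $2u\partial_u\,g(\sqrt u\,\xi)=(\theta g)(\sqrt u\,\xi)$ for any smooth $g$. ∎

**Proof of Lemma 3.3.** For $l\ge1$ we have $(T_lG)(0)=0$, since $Q_l(0)=0$. Together with (2) and parity, this gives $f_j(0)=f_j'(0)=0$. Each $f_j''$ has the form $P(\theta)D^jw$, so $|f_j''|\lesssim1/(1+x^2)\asymp w$. For small $H$ it follows that $w/2\le F_a''\le2w$. Integrating proves item 1.

By parity, $F_{-a}(x)=F_a(-x)$. The unit ball in (1) is therefore a compact convex neighborhood of $0$ that is invariant under $x\mapsto-x$. If $J=0$, the only loss is the even function $f_0$. This proves item 2.

The upper bound in item 3 follows from $F_a(x)\lesssim x^2$. For $u\le1$ we have $\mathbb EY_{h,u}^4=h^2u+3u^2\le4u$. Thus $\mathbb E[Y_{h,u}^2;|Y_{h,u}|\le3]\ge5u/9$, which gives the lower bound.

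For item 4, expand each $\mathbb Ef_j'(Y_{h,u})$ to order $J-j$ using Lemma 3.2. The coefficient of $h^j$ in $\mathbb EF_h'(Y_{h,u})$ is the Gaussian expectation of $\sum_{l\le j}T_lf'_{j-l}$. This function is zero for odd $j$, by (2), and is odd for even $j$. Only the remainder survives. ∎

## B Omitted Proofs of Section 3.2

Both proofs use $\sum_iu_i=h^2s$.

**Proof of Lemma 3.4.** If $J=0$, then $M_h$ is constant. Let $J\ge2$. We show that $M_h$ is nearly stationary at $h$ and is concave.

We have $M_h'(h)=\sum_i\sum_{j\ge1}jh^{j-1}\mathbb Ef_j(Y_i)$. Expand $\mathbb Ef_j(Y_i)$ to order $J-j$. For each $i$, the coefficient of $h^{j-1}$ is the Gaussian expectation of $\sum_{l<j}(j-l)T_lf_{j-l}$. This function is zero for even $j$, by (2), and is odd for odd $j$. Hence $|M_h'(h)|\lesssim h^{J+2}s$.

Next, Lemma 3.2 with $r=0$ and the bounds $|f_j(x)|\lesssim x^2$ give

$$M_h''(a)=\sum_i\big(2\,\mathbb Ef_2(\sqrt{u_i}\,\xi)+O(Hu_i)\big).$$

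Recall that $2f_2=\theta^2w/36$, and put $\tau=uy^2/2$. Integration by parts gives

$$2\,\mathbb Ef_2(\sqrt u\,\xi)=\frac1{36}\int_{\mathbb R}\rho(y)\,(y\partial_y)^2e^{-\tau}\,dy=-\frac19\int_0^\infty\tau e^{-\tau}\big(e^{-y}-Re^{-Ry}\big)\,dy.$$

For all $u$ we have $\int_0^\infty\tau e^{-\tau}Re^{-Ry}dy\le u/R^2$. The integral $\int_0^\infty\tau e^{-\tau}e^{-y}dy$ is always nonnegative. For $u\le1$ it is at least $u/30$, as one sees by restricting to $y\le1$. Therefore

$$M_h''(a)\le-\frac{h^2s}9\Big(\frac\varepsilon{120}-\frac\varepsilon{240}-O(H)\Big)\le0.$$

It follows that $M_h(a)\le M_h(h)+2H|M_h'(h)|\le M_h(h)+O(H^{J+3}s)$. Finally, $J+3=2+1/\gamma$. ∎

**Proof of Lemma 3.5.** Put $\sigma_i=1+\sqrt{u_i}$. We first claim that

$$\mathbb EF_h''(Y_i+t)\gtrsim1/\sigma_i\qquad\text{for }|t|\le\sigma_i.$$

If $u_i\le1$, this follows from $\Pr[|Y_i|\le2]\ge3/4$. Otherwise $\lambda=u_i/h^2$ is large. The event $|Y_i+t|\le1$ then covers at least $1/h$ values of the Poisson variable, all within $3\sqrt\lambda$ of $\lambda$. By Stirling's formula each has probability $\Omega(\lambda^{-1/2})$. So the event has probability $\Omega(u_i^{-1/2})$, which proves the claim.

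Let $b_i=\mathbb EF_h'(Y_i)$. The claim, convexity and Taylor's formula give a constant $c>0$ with

$$\mathbb EF_h(Y_i+d_i)-\mathbb EF_h(Y_i)\ge b_id_i+\frac{2c\,d_i^2}{\sigma_i+|d_i|}\ge\frac{c\,d_i^2}{\sigma_i+|d_i|}-O(b_i^2\sigma_i).$$

For $|d_i|\le\sigma_i$, the last step is the AM–GM inequality. For $|d_i|>\sigma_i$, it holds because $|b_i|\le c/2$ when $H$ is small.

Item 4 of Lemma 3.3 gives $\sum_ib_i^2\sigma_i\lesssim h^{2J+2}\sum_iu_i\le H^{2+1/\gamma}s$. By Cauchy–Schwarz,

$$\sum_i\frac{d_i^2}{\sigma_i+|d_i|}\ge\frac{(\varepsilon hs)^2}{n+h\sqrt{ns}+2hs}\ge\frac{\varepsilon^2h^2s^2}{4n}.\qquad∎$$

## C Proof of Theorem 3.1

Write $\ell=\log(2k/\delta)$. The assumption on $s$ implies $\ell\le n$, so $n^{1-\alpha}\ell^\alpha$ is nonincreasing in $\alpha$. It therefore suffices to treat $\alpha=1/(3+2\gamma)$. This equals $1/4$ for $J=0$ and tends to $1/3$ as $J\to\infty$. For a small constant $c_0$, set

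$$H=c_0(s/n)^\gamma,\qquad\Lambda=c_1\varepsilon H^2s/4.$$

**Concentration.** Fix $h\le H$, depending on $p$ but not on the sample. Let $G$ have bounded derivative. The sum $\sum_iG(h(X(i)-sv(i)))$ changes by $O(h)$ when one sample is changed, added or removed. Its mean is therefore within $O(h\sqrt s)$ of its mean under $\mathrm{Pois}(s)$ samples, which is $\sum_i\mathbb EG(Y_i+d_i)$.

Apply McDiarmid's inequality to the pairs $(G,v)=(f_j,p)$ for $j\le J$, and $(G,v)=(F_h,v_i)$ for $i\le k$. With probability at least $1-\delta$, all these sums are within $O(H\sqrt{s\ell})$ of their Poisson means. By linearity, the same then holds for $(F_a,p)$ simultaneously for all $|a|\le H$. We work on this event.

The two kinds of error satisfy

$$\frac{H^{2+1/\gamma}s}{H^2s^2/n}=c_0^{1/\gamma},\qquad\frac{H\sqrt{s\ell}}{H^2s^2/n}=\frac{n^{1+\gamma}\sqrt\ell}{c_0\,s^{3/2+\gamma}}\le\frac1{c_0C^{3/2}}.$$

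Fix any constant $\eta>0$. Choosing $c_0$ small and then $C$ large makes the total error at most $\eta\Lambda s/n$.

**From losses to norms.** Let $t>1$. If $\sum_iF_a(x(i))\le t\Lambda$ for all $a$, then $N(x)\le t$ by convexity. Since $xF_h'(x)\lesssim F_h(x)$, there is a constant $C_2$ with $F_h(bx)\le b^{C_2}F_h(x)$ for all $b\ge1$. Hence $\sum_iF_h(x(i))\ge t\Lambda$ implies $N(x)\ge t^{1/C_2}$.

Call $i$ *light* if $sp(i)\le H^{-2}$, and *heavy* otherwise. Let $v$ be any hypothesis with $\|p-v\|_1\ge\varepsilon$.

**Case 1: the light elements have $p$-mass at least $\varepsilon/4$.** The function $h\mapsto M_h(h)$ is continuous. By item 3 of Lemma 3.3, it is at most $C_1h^2s$, and it is at least $\Lambda$ at $h=H$. Choose $h\le H$ with $M_h(h)=\Lambda$. Then $h\asymp H$, and every light element has $u_i\le1$. Lemmas 3.4 and 3.5 give

$$N(h(X-sp))\le1+\eta s/n,\qquad N(h(X-sv))\ge\big(1+(c_2-\eta)s/n\big)^{1/C_2},$$

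where $c_2>0$ does not depend on $\eta$, $c_0$ or $C$. Taking $\eta$ small gives the required ratio.

**Case 2: the light elements have $p$-mass less than $\varepsilon/4$.** Choose $h$ with $C_1h^2s=\Lambda/2$, so that $h\le H$ and $h\asymp H$. Then $M_h(a)\le\Lambda/2$ for all $a$, and so $N(h(X-sp))\le1$.

Since $\sum_i(p(i)-v(i))_+\ge\varepsilon/2$, the heavy elements satisfy $\sum|d_i|\ge\varepsilon hs/4$. There are at most $H^2s$ of them. By Jensen's inequality and $F_h(x)\gtrsim|x|-1$,

$$\sum_i\mathbb EF_h(Y_i+d_i)\ge\sum_{i\text{ heavy}}F_h(d_i)\gtrsim\varepsilon hs/4-H^2s.$$

For small $c_0$, the left side is therefore at least $3\Lambda$. Hence $N(h(X-sv))\ge2^{1/C_2}$, which again gives the required ratio. ∎

## D Omitted Proofs of Section 4.1

We need a form of Marton's coupling that controls both the removed and the inserted samples.

**Lemma D.1.** *Let $\pi$ be a distribution on a finite set. Let $x'=(x_1',\dots,x_b')$ have KL divergence at most $K$ from $\pi^b$. Let a random function $G\ge0$ and a random number $\sigma\ge0$, arbitrarily correlated with $x'$, satisfy $\sigma^2\ge\sum_jG(x_j')^2$ and $\sigma^2\ge b\,\mathbb E_\pi G^2$. Then there is a coupling with $x\sim\pi^b$ such that, reading $0/0$ as $0$,*

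$$\mathbb E\Big[\frac1\sigma\sum_{j:\,x_j\ne x_j'}\big(G(x_j')+G(x_j)\big)\Big]\le2\sqrt{2K}.$$

*Proof.* Let $\nu_j$ be the law of $x_j'$ given $x'_{<j}$. Put $\rho_j=\nu_j/\pi$ and $K_j=\mathrm{KL}(\nu_j\|\pi)$. The chain rule gives $\mathbb E\sum_jK_j\le K$. Taylor's formula for $\rho\log\rho$ gives

$$\mathbb E_\pi\frac{(\rho_j-1)^2}{\max(\rho_j,1)}\le2K_j. \tag{5}$$

Let $q_j=(1-1/\rho_j(x_j'))_+$ and $t_j=\mathbb E[q_j\mid x'_{<j}]=\frac12\|\nu_j-\pi\|_1$. Given $(x',G,\sigma)$, do the following independently for each $j$. With probability $q_j$, draw $x_j$ from $(\pi-\nu_j)_+/t_j$. Otherwise set $x_j=x_j'$. Given $(x'_{<j},x_{<j})$, the law of $x_j$ is $\min(\nu_j,\pi)+(\pi-\nu_j)_+=\pi$. Thus $x\sim\pi^b$.

By Cauchy–Schwarz and (5), the terms $G(x_j')$ contribute at most $\mathbb E(\sum_jq_j^2)^{1/2}\le\sqrt{2K}$. The terms $G(x_j)$ contribute

$$\mathbb E\sum_j\frac{q_j}{t_j}\cdot\frac{\mathbb E_\pi[G\,(1-\rho_j)_+]}\sigma\le\mathbb E\sum_j\frac{q_j}{t_j}\sqrt{\frac{2K_j}b}\le\mathbb E\sum_j\sqrt{\frac{2K_j}b}\le\sqrt{2K}.\qquad∎$$

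**Proof of Lemma 4.2.** Put $\mu=\beta s$. Let $g$ be a subgradient of $F$ at $W$, chosen as a function of $W$. We pair $g$ only with vectors of sum zero, so we may subtract a constant from its entries and assume $g(0)=0$. Define $G(0)=0$ and $G(z)=\max(|g(z)|,|g(\bar z)|)$ for $z\in A$. Put

$$\sigma^2=\max\Big(\sum_jG(x_j)^2,\ s\,\mathbb E_{\pi_A}G^2\Big).$$

The vectors $Z$ and $W$ differ only on pairs hit by $x$, and by at most $\mu/m$ in each coordinate. Since $s\le n^{2/3}$,

$$|\langle g,Z-W\rangle|\le\frac{2\mu}m\sum_jG(x_j)\le\frac{2\beta s^{3/2}}m\,\sigma\le2\sigma. \tag{6}$$

*Choosing the coordinate.* For an integer $r\ge0$, call $z\in A$ *$r$-large* if $G(z)\ge2^{r-1}\sigma/\sqrt\mu$. Suppose at most $2\mu$ samples are nonzero. We claim that for some $r$, one of the following holds:

1. At least an $8^{-r-1}$ fraction of $A$ is $r$-large.
2. At least $8^{-r-1}\mu$ of the samples are $r$-large.

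This is clear if $\sigma=0$. If $\sigma>0$ and both fail for all $r$, group the values of $G$ dyadically. Both quantities in the definition of $\sigma^2$ are then at most $(\frac12+\sum_r4^r8^{-r-1})\sigma^2=\frac34\sigma^2$, a contradiction.

Since $\mu\ge C_0$, with probability $\Omega(1)$ we have both $F(W)\ge t$ and at most $2\mu$ nonzero samples. So for some fixed $r$, one fixed alternative occurs together with $F(W)\ge t$ with probability $\Omega(2^{-r})$.

Let $E_z$ be the event that $F(W)\ge t$ and $z$ is $r$-large. In the first alternative, averaging gives $z\in A$ with $\Pr[E_z]\gtrsim16^{-r}$. In the second, exchangeability of the samples gives $\Pr[x_1\ne0,\,E_{x_1}]\gtrsim\beta16^{-r}$. Hence some $z\in A$ has $\Pr[E_z\mid x_1=z]\gtrsim16^{-r}$. Losing a factor of $4$, we can fix $y\in\{z,\bar z\}$ and a sign $\chi$, and add to $E_z$ the requirement $\chi g(y)=G(z)$.

*Transferring to a typical sample.* Draw $(x',W')$ from the experiment conditioned on $E_z$, and also on $x_1=z$ in the second alternative. From now on $g,G,\sigma$ refer to this draw. The law of $(x_2',\dots,x_s')$ has density $O(16^r)$ with respect to $\pi_A^{s-1}$, so its KL divergence is $O(r+1)$.

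Apply Lemma D.1 to these coordinates, and draw $x_1\sim\pi_A$ independently. The first coordinate adds at most $2$ to the bound in that lemma. We obtain $x\sim\pi_A^s$ with

$$|\langle g,X(x)-X(x')\rangle|\le\sigma V,\qquad\mathbb EV\lesssim\sqrt{r+1}.$$

Let $Z=X(x)-s\pi_A$. The subgradient inequality at $W'$, together with (6) for the primed draw, gives

$$F(Z+\chi\zeta(e_y-e_0))\ge t+\sigma\big(2^{r-1}C_0-2-V\big)\qquad\text{for all }\zeta\ge C_0\sqrt\mu.$$

For a large absolute $C_0$, Markov's inequality shows that the bracket is nonnegative with probability at least $0.99$. ∎

**Proof of Theorem 4.1.** We take $\varepsilon_0=\beta/2$, with $\beta$ chosen below.

First suppose $s$ is bounded by a constant. The distributions $\pi_A$ of $n$ random transversals are pairwise more than $\beta/2$ apart with high probability. Each is pointwise at most twice one common distribution. Any rule therefore identifies a uniformly chosen one with probability at most $2^s/n$. So we may assume that $s$ exceeds any fixed constant.

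Let $F(x)=N(x/s)$. For each $A$, let $t(A)$ be the least $t$ with $\Pr[F(W)>t]\le10^{-4}$. Then $\Pr[F(W)\ge t(A)]\ge10^{-4}$, so Lemma 4.2 provides $y=y(A)$ and $\chi=\chi(A)$.

Draw independent uniform transversals $A,B_1,\dots,B_{99}$, and then draw $x\sim\pi_A^s$. Given $x$, the transversal $A$ is uniform on the pairs not hit. Thus $\tilde A$ is uniform and independent of $x$. Let $A_l$ be $B_l$ with each hit pair reset to its sampled element. Then:

- Each triple $(A_l,x,B_l)$ has the law of $(A,x,\tilde A)$.
- Given $x$, the transversals $A,A_1,\dots,A_{99}$ are independent and identically distributed.

By the second fact, some $l$ has $t(A_l)\le t(A)$ with probability at least $0.99$. By the first fact and a union bound, with probability at least $0.98$ some $l$ satisfies

$$F(X(x)-s\pi_{B_l})\le t(A_l)\le t(A). \tag{7}$$

The dataset consists of

$$p=\pi_A+\frac{1-\beta}2(e_y-e_0)\qquad\text{and}\qquad v_{l,d}=\pi_{B_l}+\frac ds(e_y-e_0),$$

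for $l\le99$ and integers $0\le d\le(1-\beta)s$. There are at most $n$ of these distributions. With probability $1-o(1)$, every $v_{l,d}$ is more than $\beta/2$ from $p$.

Turn $x$ into a sample from $p$ by changing each $0$ to $y$ with probability $1/2$. The number of changes is $U\sim\mathrm{Bin}(s,(1-\beta)/2)$, and

$$s(\hat p-p)=Z+(U-\mathbb EU)(e_y-e_0),\qquad s(\hat p-v_{l,U})=X(x)-s\pi_{B_l}.$$

Choose $\beta$ small in terms of $C_0$. By the central limit theorem, with probability at least $0.45$ we have both $\chi(U-\mathbb EU)\ge C_0\sqrt{\beta s}$ and $U\le(1-\beta)s$.

Combine this with Lemma 4.2 and (7). With probability at least $0.42-o(1)$, all the $v_{l,d}$ are far from $p$ and some $l$ has

$$N(\hat p-v_{l,U})\le t(A)\le N(\hat p-p).$$

On this event, some minimizer is far from $p$. Averaging fixes transversals for which the event has probability greater than $1/3$. ∎

## E Omitted Proofs of Section 4.2

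**Proof of Lemma 4.4.** Condition on $r$, and let $\psi(z)=e^z-1-z$. Define $a=a(r)>0$ and $b=b(r)>0$ by $\psi(-a)=\psi(b)=r$. Then

$$a=\sqrt{2r}+r/3+O(r^{3/2}),\qquad b=\sqrt{2r}-r/3+O(r^{3/2}).$$

In particular, $\log(a/b)\asymp\sqrt r$. Since $a'=1/|\psi'(-a)|$ and $b'=1/\psi'(b)$, we also have $ra'/a\asymp rb'/b\asymp1$. For $-a<\mathrm{Re}\,z<b$,

$$\mathbb Ee^{zY}=\mathbb Ee^{\lambda\psi(z)}=\frac r{r-\psi(z)}.$$

The function $\psi$ has finitely many zeros in $|\mathrm{Re}\,z|\le1$. Its only zero on the imaginary axis is the double zero at $0$. Fix $\kappa\in(0,1]$ so that it has no other zero in $|\mathrm{Re}\,z|\le\kappa$. On the boundary of this strip, and far out inside it, $|\psi(z)|\gtrsim1+|z|$. For small $r$, Rouché's theorem shows that $-a$ and $b$ are the only solutions of $\psi=r$ in the strip.

The variable $Y$ has no atoms, so Laplace inversion gives

$$\Pr[Y>t]=\frac1{2\pi\mathrm i}\int_{\mathrm{Re}\,z=b/2}\frac r{r-\psi(z)}\,\frac{e^{-zt}}z\,dz.$$

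Move the contour to $\mathrm{Re}\,z=\kappa$, and treat $-Y$ in the same way. For all real $t$,

$$\Pr[Y>t]=\frac{rb'}be^{-bt}+O(re^{-\kappa t}),\qquad\Pr[Y<-t]=\frac{ra'}ae^{-at}+O(re^{-\kappa t}). \tag{8}$$

Since $\kappa\ge a\ge b\ge\sqrt\omega$, this proves the tail bound.

Fix $t\ge0$. For $v\in[0,1]$, the derivative of $\mathbb E(|Y+v|-t)_+$ in $v$ is $\Pr[Y>t-v]-\Pr[Y<-t-v]$. By (8), this equals

$$r\Big(\frac{b'}be^{-bt}-\frac{a'}ae^{-at}\Big)+O(v\sqrt r+re^{-\kappa t}).$$

Integrate over $0\le v\le\omega/r$. Replacing the shift $\omega/r$ by $d$ changes the expectation by at most $(\omega/r)\Pr[\lambda<\omega/r]\le\omega^2/r$. Given $r$, the expectation in the lemma is therefore

$$\omega\Big(\frac{b'}be^{-bt}-\frac{a'}ae^{-at}\Big)+O(\omega^2r^{-3/2}+\omega e^{-\kappa t}).$$

Its integral over $r\in[\omega,\omega_0]$ telescopes to

$$\omega\int_{b(\omega)}^{a(\omega)}\frac{e^{-zt}}z\,dz-\omega\int_{b(\omega_0)}^{a(\omega_0)}\frac{e^{-zt}}z\,dz+O(\omega^{3/2}+\omega\omega_0e^{-\kappa t}).$$

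The first integral is $O(\sqrt\omega)$, and the second is $\Omega(\sqrt{\omega_0}\,e^{-\kappa t})$. None of the implied constants so far depends on $\omega_0$. For small $\omega_0$, the negative term therefore absorbs the last error term. Dividing by $\omega_0-\omega$ and using $\kappa\le1$ finishes the proof. ∎

**Proof of Theorem 4.3.** Put $L=c_3\sqrt s$ and $\omega=Ks\log n/n$. We choose small constants $c_3,c_4$ first, then a large constant $K$, and finally $c$. The bounds on $s$ give

$$s^{-1/2}\le\omega=o(1),\qquad\omega^{3/2}s\le K^{3/2}c^2\sqrt s. \tag{9}$$

*Construction.* We use four disjoint blocks of elements.

- **Light.** Take $\lfloor n/4\rfloor$ pairs. The distribution $p$ spreads mass $1/50$ evenly over their first elements, and $q$ does the same over their second elements. Thus $\|p-q\|_1\ge1/25$.
- **Medium.** Take $M=\lfloor c_4s/\log n\rfloor$ elements, with independent parameters $(\lambda_i,d_i)$ as in Lemma 4.4. Set $sp(i)=\lambda_i$ and $sq(i)=\lambda_i-d_i$. We have $\mathbb E\lambda_i\lesssim\log n$ and $\mathbb Ed_i\le\omega\,\mathbb E\lambda_i$. For small $c_4$, Markov's inequality gives, with probability at least $0.8$,
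$$\sum_i\lambda_i\le s/50,\qquad\sum_id_i\le\omega s/50. \tag{10}$$
- **Balancing.** Take $\lceil\omega s/50\rceil$ elements with $sp(i)=1/\omega$. Under $q$, they also share equally the mass removed from the medium block. Given (10), each $sq(i)$ exceeds $sp(i)$ by at most $1$. Their total $p$-mass is at most $1/25$.
- **Heavy.** Two elements, labeled $1$ and $2$, share the remaining $p$-mass equally. Given (10), each has mass $\mu\in[0.46,0.49]$. Set $q(1)=\mu+L/s$ and $q(2)=\mu-L/s$.

Let $Z=X-sp$ and $W=X-sq$. Let $\Delta_t$ be the contribution of the first three blocks to $\Phi_t(W)-\Phi_t(Z)$. For now, take the counts to be independent Poisson variables.

*Expectations.* Consider a light pair with mean count $\lambda\asymp s/n$ and count $P$. It contributes $0$ if $P=0$, and at most $2\lambda\mathbf 1[P>t]$ otherwise. In expectation this is $O(\lambda^2e^{-t})$, so the light block contributes $O(e^{-t}s^2/n)$.

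Since $M\omega\asymp Ks^2/n$, Lemma 4.4 bounds the medium block's expected contribution by $-\Omega(Ke^{-t}s^2/n)+O(\omega^{3/2}s)$. For large $K$, the negative term cancels the light block.

For a balancing element, let $Y=\mathrm{Pois}(1/\omega)-1/\omega$. The derivative of $\mathbb E(|Y-v|-t)_+$ in $v$ is $\Pr[Y<v-t]-\Pr[Y>v+t]$. By the Berry–Esseen theorem this is $O(\sqrt\omega)$ for $v\in[0,1]$. The block therefore contributes $O(\omega^{3/2}s)$.

By (9), for small $c$ the three bounds sum to at most $L$ for every $t\ge0$.

*Concentration.* In each of the three blocks, the elements contribute independent terms bounded by $|W(i)-Z(i)|\le1$. Their second moments sum to $O(\omega s)=O(s^{2/3})$. By Bernstein's inequality, with probability $1-n^{-10}$ the block's contribution is within $s^{0.4}$ of its mean for every multiple $t\in[0,s]$ of $1/n$. Both $\Phi_t(W)$ and $\Phi_t(Z)$ are $n$-Lipschitz in $t$, so passing between grid points costs $O(1)$.

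Also, $\omega^{-1/2}\le s^{1/4}$. Lemma 4.4 and Poisson tail bounds then show that, with probability $1-n^{-10}$, all entries of $Z$ and $W$ in the block are at most $s^{0.4}$ in absolute value.

For the medium block, these probabilities include the choice of parameters. By Markov's inequality we can fix parameters that satisfy (10) and leave a failure probability of at most $n^{-5}$. This fixes $p$ and $q$, and we then apply the bounds for the other two blocks.

Conditioning on the total count being $s$ gives our sampling model, and multiplies failure probabilities by $O(\sqrt s)$. Hence, with probability $1-o(1)$,

$$\Delta_t\le2L\ \text{ for all }t\ge0,\qquad\Delta_t=0\ \text{ for all }t\ge L. \tag{11}$$

*The heavy elements.* Suppose $Z(1)\ge2L$ and $Z(2)\le-2L$. The heavy block then contributes exactly $-2L$ for $t\le L$, and at most $0$ for larger $t$. With (11), this gives $\Phi_t(W)\le\Phi_t(Z)$ for all $t\ge0$. By Theorem 1.2, $N(W)\le N(Z)$ for every symmetric norm.

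The pair $(Z(1),-Z(2))/\sqrt s$ is asymptotically normal with correlation $\mu/(1-\mu)\ge0.85$. As $n\to\infty$ and then $c_3\to0$, the probability of the supposed event is, in the limit, at least

$$\frac14+\frac{\arcsin0.85}{2\pi}>0.41.$$

For small $c_3$ and large $n$, this event and (11) therefore hold together with probability at least $0.4$. ∎
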